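\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathrm{I}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\drift}{\mathcal{D}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Lingering Effect in Distributed Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simatos, Bouman and Borst studied two symmetric groups of at least two queues that take turns on a shared medium. They showed that if a group keeps the medium until all its queues are empty, then the mean stationary backlog at switching times is of order $1/(1-\rho)^2$ as the load $\rho$ approaches $1$. We give a short proof of this theorem, under the same requirement that the arrival variance stays bounded. Stability and both bounds follow from one estimate, which relates the length of an activity period to the length of the preceding one. No coupling or weak convergence argument is needed.

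We then apply the method to queues that offer to release the medium with probability $(1+a)^{-\beta}$ when they hold $a$ packets. For every $\beta>1$ and every fixed release cost of finite mean, we obtain stability and the same order of growth in this symmetric model.
\end{abstract}

\section{Introduction}

Nodes that share a wireless medium must decide who transmits, usually without a central controller. The MaxWeight algorithm~\cite{TE} does so with optimal throughput but needs global information. Random-access algorithms can match its throughput in a distributed way~\cite{JW,RSS}, although their delays can be very large~\cite{BBL}. One natural response is to let busy nodes hold the medium for longer. The extreme rule of this kind is random capture~\cite{FPR}, in which a node yields only when it is empty. Such aggressive rules can lose throughput on some interference graphs~\cite{GBW}, and the idleness caused by distributed operation can lead to unusual heavy traffic behavior even on a complete graph~\cite{CBMSW}.

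Simatos, Bouman and Borst~\cite{SBB} identified a further cost of aggressiveness, which they named the \emph{lingering effect}. Queues that are served together do not empty together, and service is wasted while the last one finishes. Their main theorem \cite[Theorem~6.5]{SBB} concerns random capture with two symmetric groups of queues, which is the case $\beta=\infty$ of their model. It states that the mean stationary backlog is of order $1/(1-\rho)^2$. They also assert that the exponent is $2$ for every $\beta>1$ \cite[Main result~2]{SBB}, and support this by partial results, heuristics and simulations.\footnote{All references and comparisons are to the conference text~\cite{SBB}. We have not been able to consult the journal version~\cite{SBBj}, which may treat some finite values of $\beta$ rigorously.}

The proof in~\cite{SBB} has four stages. A coupling with stationary queues shows that the switch comes soon after the \emph{last} queue first empties. Stability and finiteness of the mean follow from bounds on maxima of random walks, a two-step geometric Lyapunov function and a theorem from~\cite{GZ}. A separate stationary computation gives the upper bound. Finally, the lower bound requires that certain negative moments vanish in heavy traffic and that the rescaled differences between stationary queue lengths have a non-trivial weak limit.

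In the present paper we shorten this argument in two ways. First, we stop the system when the \emph{first} queue empties. Wald's identities describe the system at that time, and a crude linear bound suffices for the rest of the period. The resulting drift inequality gives stability, finiteness of the mean and the upper bound together. Second, we test stationarity with the function $\sqrt{t+K}$, where~\cite{SBB} uses a plain square root. For a large constant $K$, the gain from lingering outweighs the second-order error in \emph{every} state. Hence we need no information on the limiting stationary distribution. With some additional estimates, the same two ideas cover every $\beta>1$.

Several ingredients are borrowed. The heuristic that the switch lags behind the first emptying by a square root is from~\cite{SBB}. So are the square-root test function and, for finite $\beta$, the use of the summability of the release probabilities. Power test functions for nearly critical chains go back to Lamperti~\cite{L}. Heavy traffic bounds from stationary drift identities, and the Euclidean norm as a Lyapunov function, are standard; see~\cite{ES}. No result of~\cite{SBB} is used in our proofs.

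Section~\ref{sec:example} explains the argument on an example. Section~\ref{sec:model} defines the model, and Section~\ref{sec:results} states the theorem and three classical tools. Section~\ref{sec:infty} contains the entire proof for $\beta=\infty$, and Section~\ref{sec:finite} extends it to finite $\beta>1$. Section~\ref{sec:broader} discusses the scope of the method.

\section{Illustrative example}\label{sec:example}

This section is motivation only. Take two groups of two queues under random capture, with arrivals at rate $m=\rho/2$ to each queue. If one group is active for $t$ slots, each queue of the other group collects about $mt$ packets. It then drains at rate $1-m$, which takes $\theta t$ slots on average, where $\theta=m/(1-m)$.

The two draining times differ by order $\sqrt t$, and the switch waits for both. So the next period exceeds $\theta t$ by order $\sqrt t$ on average. The contraction $(1-\theta)t$ is of order $(1-\rho)t$, and it balances this excess when $t$ is of order $1/(1-\rho)^2$. Proposition~\ref{prop:step} below makes the first statement precise, and Lemma~\ref{lem:sqrt} supplies the less obvious half of the second.

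\section{Model description}\label{sec:model}

\subsection{Informal description}

We use the model of~\cite{SBB}. There are two groups of $R\ge2$ queues, and in each time slot exactly one group is active. All queues receive packets, and every non-empty active queue serves one packet per slot. At the end of a slot, an active queue with $a$ packets \emph{releases} with probability $\psi(a)$. A non-empty queue pays for a release with a random number of extra packets. The groups exchange roles when all active queues release in the same slot. We call the time between two such switches a \emph{period}.

\subsection{Parameters}\label{sec:param}

We take $\psi(a)=(1+a)^{-\beta}$, which means $\psi(a)=\ind{a=0}$ when $\beta=\infty$. The number of arrivals per queue and slot is distributed as $\xi$, and the release cost as $\zeta$. Both take values in $\N=\{0,1,\dots\}$. The law of $\xi$ depends on the load $\rho\in(0,1)$, that of $\zeta$ does not, and
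\[
\E\xi=m=\rho/2,\qquad \operatorname{Var}\xi\le v<\infty,\qquad \E\zeta=z<\infty,
\]
with $v$ independent of $\rho$. This uniform variance bound is implicit in~\cite{SBB}, whose proof uses constants independent of $\rho$ and monotonicity up to $\rho=1$. We do not need monotonicity.

\subsection{Formal description}

Let $\xi_r(k)$, $\zeta_r(k)$ and $U_r(k)$, for $1\le r\le R$ and $k\ge1$, be independent and distributed as $\xi$, as $\zeta$ and uniformly on $[0,1]$, respectively. The active queues $\A=(A_r)$ evolve by
\[
Y_r(k)=A_r(k-1)+\xi_r(k)-\ind{A_r(k-1)>0},\qquad
A_r(k)=Y_r(k)+\zeta_r(k)\ind{Y_r(k)>0,\ U_r(k)<\psi(Y_r(k))}.
\]
Queue $r$ releases in slot $k$ if $U_r(k)<\psi(Y_r(k))$. Let $T^*$ be the first slot $k\ge1$ in which all $R$ queues release.\footnote{For $\beta=\infty$ this gives $T^*=\inf\{k\ge1:\A(k)=\zero\}$. In~\cite{SBB} this formula is printed with $k\ge0$, which would make the empty state absorbing. We follow the general definition given there, in which releases occur at the end of a slot.} The arrivals to the inactive queues are described by $\bS=(S_r)$, a vector of independent random walks with step $\xi$, started at $0$ and independent of the above.

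The state $\Q(k)=(\Q^a(k),\Q^i(k))$ lists the active and inactive queue lengths just after the $k$th switch. It is the Markov chain that moves from $\q=(\q^a,\q^i)$ to
\begin{equation}\label{eq:Q}
\Q(1)=\big(\q^i+\bS(T^*),\ \A(T^*)\big),\qquad\text{where }\A(0)=\q^a .
\end{equation}
The state $\zero$ is accessible from every state: it is reached if, during two periods, no packet arrives and no non-empty queue releases. We call $\Q$ \emph{positive recurrent} if it reaches $\zero$ almost surely from every state and the return time to $\zero$ has finite mean.

\subsection{Additional notation}

Subscripts on $\P$ and $\E$ give the initial state of $\A$ or $\Q$, and the subscript $\infty$ means that $\Q$ is stationary. Let $T_k$ be the length of the period that leads from $\Q(k)$ to $\Q(k+1)$, so that $T_0=T^*$. Put
\[
X_r(k)=\xi_r(1)+\dots+\xi_r(k),\qquad \tau_r=\inf\{k\ge0:A_r(k)=0\},\qquad \eps=1-\rho,\qquad \theta=\frac m{1-m}.
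\]
Note that $\eps\le1-\theta\le2\eps$ and $\P(\xi=0)\ge1-m\ge1/2$. We write $\norm{\cdot}$ for the $L_1$ norm and $\norm{\cdot}_2$ for the Euclidean norm. The letters $c$ and $C$ denote positive finite constants that may change from line to line. They depend only on $R$, $v$, $\beta$ and the law of $\zeta$, and never on $\rho$ or the initial state.

\section{Overview of main results}\label{sec:results}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $R\ge2$ and $\beta\in(1,\infty]$, and let $\xi$ and $\zeta$ be as in Section~\ref{sec:param}. Then $\Q$ is positive recurrent for every $\rho<1$, its stationary mean is finite, and
\[
0<\liminf_{\rho\uparrow1}\,(1-\rho)^2\,\E_\infty\norm{\Q(0)}
\le\limsup_{\rho\uparrow1}\,(1-\rho)^2\,\E_\infty\norm{\Q(0)}<\infty .
\]
In particular, the scaling exponent $\alpha(\beta)=\lim_{\rho\uparrow1}\log\E_\infty\norm{\Q(0)}/\log(1/(1-\rho))$ exists and equals $2$.
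\end{theorem}

The case $\beta=\infty$ is Theorem~6.5 of~\cite{SBB} together with its Proposition~6.3. The last sentence is Main result~2 of that paper.

\subsection{Three classical tools}

\paragraph{Wald's identities.} If $M$ is a centered random walk started at $0$ with step variance $w<\infty$, and $\sigma$ is a stopping time of finite mean, then $\E M(\sigma)=0$ and $\E M(\sigma)^2=w\,\E\sigma$. Also, a walk with step $\xi-1$ takes mean time $a/(1-m)\le2a$ to descend $a$ levels.

\paragraph{Foster's criterion \cite[Theorems~11.3.4 and~14.3.7]{MT}.} Consider a Markov chain with kernel $P$ on a countable set, with a state accessible from all states. Suppose that $PV\le V-f+b$, where $V,f\ge0$ are finite functions, $f$ has finite sublevel sets and $b$ is a constant. Then the chain is positive recurrent in the above sense, and the mean of $f$ under its unique stationary law is at most $b$.

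\paragraph{Khintchine's inequality.} For real $x_1,\dots,x_t$ and independent uniform signs, $\E|\sum_k\pm x_k|\ge(\sum_k x_k^2/3)^{1/2}\ge\sum_k|x_k|/\sqrt{3t}$. The steps of $S_1-S_2$ are symmetric, with mean absolute value at least $m\P(\xi=0)$. Conditioning on their absolute values therefore gives
\begin{equation}\label{eq:khin}
\E|S_1(t)-S_2(t)|\ge c\sqrt t\qquad(\rho\ge1/2).
\end{equation}

\section{Analysis of the case $\beta\in(1,\infty]$}

\subsection{The case $\beta=\infty$}\label{sec:infty}

Here no release cost is ever paid, and $T^*=\inf\{k\ge1:\A(k)=\zero\}$.

\subsubsection{Control of $T^*$}

We start with a crude bound.

\begin{lemma}\label{lem:linear}
For all $\ba\in\N^R$ we have $\E_\ba T^*\le C(1+\norm\ba)$.
\end{lemma}

\begin{proof}
Let $\Delta=\A(1)-\ba$. Then $\E\langle\ba,\Delta\rangle=-(1-m)\norm\ba\le-\norm\ba_2/2$ and $\E\norm\Delta_2^2\le R(v+1)$. For $\ba\ne\zero$, concavity of the square root gives
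\begin{equation}\label{eq:norm}
\norm{\ba+\Delta}_2-\norm\ba_2\le\frac{\langle\ba,\Delta\rangle}{\norm\ba_2}+\frac{\norm\Delta_2^2}{2\norm\ba_2}.
\end{equation}
Hence, for an integer $K\ge1$ independent of $\rho$ and for all $\ba$,
\begin{equation}\label{eq:slotdrift}
\E_\ba\norm{\A(1)}_2-\norm\ba_2\le-\tfrac14+C\,\ind{\norm\ba_2\le K}.
\end{equation}
Summing over the slots before $T^*$ yields $\frac14\E_\ba T^*\le\norm\ba_2+C\sum_{k\ge0}\P_\ba(k<T^*,\ \norm{\A(k)}_2\le K)$. From a state of norm at most $K$, a run of $K$ slots without arrivals forces a switch. Such a run has probability at least $p=2^{-RK}$. So the last sum is at most $p^{-1}\sum_{k\ge0}\P_\ba(k<T^*\le k+K)\le K/p$.
\end{proof}

The key estimate describes a period that follows a period of length $t$.

\begin{prop}\label{prop:step}
Let $t\ge1$ be an integer and let $\A(0)=\bS(t)$. Then
\begin{equation}\label{eq:up}
\E T^*\le\theta t+C\sqrt t .
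\end{equation}
If $\rho\ge1/2$, there is moreover a random variable $G$ with
\begin{equation}\label{eq:low}
T^*\ge\theta t+G,\qquad \E G\ge c\sqrt t,\qquad \E G^2\le Ct .
\end{equation}
\end{prop}

\begin{proof}
Let $M_r$ be the centered walk of arrivals to queue $r$, with its $t$ inactive slots counted first. Thus $M_r(t+k)=S_r(t)+X_r(k)-m(t+k)$, and
\begin{equation}\label{eq:free}
A_r(k)=mt-(1-m)k+M_r(t+k),\qquad 0\le k\le\tau_r .
\end{equation}
We have $\E(\tau_r\mid\A(0))=S_r(t)/(1-m)$, so $\E\tau_r=\theta t\le t$. Put $\sigma=\min_r\tau_r$, and note that $\sigma\le\tau_r\le T^*$. By Wald's identity, $M_r(t+\sigma)$ and $M_r(t+\tau_r)$ have second moments at most $2vt$.

At time $\sigma$ some queue $s$ is empty. By~\eqref{eq:free}, $A_r(\sigma)=M_r(t+\sigma)-M_s(t+\sigma)$ for every $r$. Hence $\E\norm{\A(\sigma)}\le R\sum_r\E|M_r(t+\sigma)|\le C\sqrt t$. The strong Markov property and Lemma~\ref{lem:linear} give $\E T^*\le\E\sigma+C\sqrt t$, which implies~\eqref{eq:up}.

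For~\eqref{eq:low}, take $G=\max(\tau_1,\tau_2)-\theta t$. By~\eqref{eq:free}, $\tau_r-\theta t=M_r(t+\tau_r)/(1-m)$, so $\E G^2\le16vt$. Conditioning on $\A(0)$ and using~\eqref{eq:khin},
\[
\E G\ge\frac{\E\max(S_1(t),S_2(t))-mt}{1-m}=\frac{\E|S_1(t)-S_2(t)|}{2(1-m)}\ge c\sqrt t. \qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main} for $\beta=\infty$}

The next lemma turns~\eqref{eq:low} into a stationary lower bound. It does not involve the model.

\begin{lemma}\label{lem:sqrt}
Let $L,L'\ge1$ be identically distributed with finite mean. Suppose that, for some random variables $G$ and $D\ge0$ and some positive constants $\eps,c_0,C_0$,
\[
L'\ge L+G-\eps D,\qquad \E(G\mid L)\ge c_0\sqrt L,\qquad \E(G^2+D\mid L)\le C_0L .
\]
Then $\eps^2\,\E L$ is bounded below by a positive constant that depends only on $c_0$ and $C_0$.
\end{lemma}

\begin{proof}
We use the following elementary fact:
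\begin{equation}\label{eq:elem}
\text{if }w,y\ge0\text{ and }w^2\ge1+x-y,\quad\text{then}\quad 2w\ge2+x-x^2-3y .
\end{equation}
Indeed, $g(x)=2+x-x^2$ is negative for $x<-1$. On $[-1,\infty)$ we have $g'\le3$ and $g(x)\le2\sqrt{1+x}$, because $2s-g(s^2-1)=s(s-1)^2(s+2)$. So for $x\ge-1$ we get $g(x)\le g(\max(x-y,-1))+3y\le2w+3y$.

Let $K=(2C_0/c_0)^2$ and $H=L+K$. Apply~\eqref{eq:elem} with $w^2=(L'+K)/H$, $x=G/H$ and $y=\eps D/H$, multiply by $\sqrt H$ and take expectations:
\[
0=2\,\E\big[\sqrt{L'+K}-\sqrt{L+K}\big]
\ge\E\bigg[\sqrt{\frac LH}\,\Big(c_0-\frac{C_0\sqrt L}{H}\Big)\bigg]-3C_0\,\eps\,\E\sqrt L .
\]
Since $\sqrt L/H\le1/\sqrt K$ and $L/H\ge1/(1+K)$, the first term on the right is at least $c_0/(2\sqrt{1+K})$. The claim follows from $\E L\ge(\E\sqrt L)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\beta=\infty$]
After one step the chain stays in the set $\{\q:\q^i=\zero\}$, so we restrict it to this set. There $\Q(1)=(\bS(T_0),\zero)$, with $\bS$ independent of $T_0$. Thus Proposition~\ref{prop:step} describes $T_1$ given $T_0=t$.

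Let $h(\q)=\E_\q T_0$. This function is finite by Lemma~\ref{lem:linear}, and its sublevel sets are finite because $h(\q)\ge\max_rq^a_r$. By~\eqref{eq:up} and Jensen's inequality,
\[
\E_\q h(\Q(1))=\E_\q T_1\le(1-\eps)h(\q)+C\sqrt{h(\q)}\le h(\q)-\frac\eps2h(\q)+\frac{C^2}{2\eps}.
\]
Foster's criterion shows that $\Q$ is positive recurrent and that $\E_\infty T_0\le C^2/\eps^2$.

Now let $\rho\ge1/2$ and work under $\P_\infty$. By~\eqref{eq:low} and $1-\theta\le2\eps$, Lemma~\ref{lem:sqrt} applies with $L=T_0$, $L'=T_1$ and $D=2T_0$. It gives $\E_\infty T_0\ge c/\eps^2$. Since $\E_\infty\norm{\Q(0)}=\E_\infty\norm{\bS(T_0)}=Rm\,\E_\infty T_0$, the theorem follows.
\end{proof}

\subsection{The case $1<\beta<\infty$}\label{sec:finite}

A group may now leave packets behind when it gives up the medium, so we follow the total backlog instead of the period length. Define the \emph{waste} $J$ of a period as the sum of the release costs paid in it plus the number of pairs $(r,k)$ with $1\le k\le T^*$ and $A_r(k-1)=0$. Counting packets gives
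\begin{equation}\label{eq:balance}
\norm{\Q(1)}=\norm{\Q(0)}-R\eps T^*+M+J,\qquad M=\norm{\bS(T^*)}+\norm{\X(T^*)}-R\rho T^* .
\end{equation}
We will bound $J$ from above by stopping at the first empty queue, and feed a lower bound on $J$ into Lemma~\ref{lem:sqrt}.

\subsubsection{Control of $T^*$ and of early releases}

\begin{lemma}\label{lem:linear2}
The bound $\E_\ba T^*\le C(1+\norm\ba)$ also holds for $1<\beta<\infty$.
\end{lemma}

\begin{proof}
We adapt the proof of Lemma~\ref{lem:linear}. If $a_r\ge1$, then $\psi(Y_r(1))\le\psi(a_r-1)\le1/a_r$. Hence $\E\langle\ba,\Delta\rangle\le-\norm\ba_2/2+Rz$. By the triangle and Cauchy--Schwarz inequalities, the last term of~\eqref{eq:norm} may be replaced by its minimum with $2\norm\Delta_2$. We have $\norm\Delta_2\le\sum_r(1+\xi_r(1)+\zeta_r(1))$, and this bound is uniformly integrable as $\rho$ varies. So the mean of that minimum tends to $0$ as $\norm\ba_2\to\infty$, uniformly in $\rho$, and~\eqref{eq:slotdrift} holds for a suitable $K$.

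In any slot, a given queue has conditional probability at least $1/4$ of receiving no arrival and paying no cost, since $\psi(a)\le1/2$ for $a\ge1$. The rest of the proof therefore applies with $p=4^{-RK}$.
\end{proof}

In particular, Wald's identities give $\E_\q M=0$ and $\E_\q M^2\le2Rv\,\E_\q T^*$ in~\eqref{eq:balance}.

For $a_r\ge1$, let $W_r(k)=a_r+X_r(k)-k$, let $\eta_r$ be the time at which $W_r$ hits $0$, and put
\[
F_r=\{U_r(k)\ge\psi(W_r(k))\text{ for all }0<k<\eta_r\}.
\]
On $F_r$, queue $r$ follows $W_r$ down to $0$ and first releases in slot $\eta_r=\tau_r$.

\begin{lemma}\label{lem:descent}
If $a_r\ge1$ and $B$ is an event determined by $\X$ with probability $p>0$, then $\P_\ba(B\cap F_r)\ge p\,e^{-C/p}$. For every $\ba$, the mean number of releases of queue $r$ in slots $1,\dots,\tau_r$ is at most $C$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_{0<k<\eta_r}\psi(W_r(k))$. The walk $W_r$ takes mean time at most $2$ from its first visit to $j$ until its first visit to $j-1$, and meanwhile it is at least $j$. So $\E\Lambda\le2\sum_{j\ge1}\psi(j)<\infty$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\P(F_r\mid\X)\ge e^{-2\Lambda}$. Jensen's inequality gives
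\[
\P(B\cap F_r)\ge p\,e^{-2\E(\Lambda\mid B)}\ge p\,e^{-C/p}.
\]
Taking $p=1$, we see that from any positive level the queue has probability at least $e^{-C}$ of being empty at its next release. By the strong Markov property, the number of releases up to $\tau_r$ is dominated by a geometric variable of mean $e^C$.
\end{proof}

\subsubsection{Stability and the upper bound}

Let $N$ be the total number of releases in slots $1,\dots,T^*$. A queue that starts a slot $k\ge2$ empty has released in slot $k-1$, and every queue releases in slot $T^*$. So at most $N$ pairs $(r,k)$ are counted in $J$. Also, $\zeta_r(k)$ is independent of the past and of the releases in slot $k$. Therefore
\begin{equation}\label{eq:JN}
\E_\ba J\le(1+z)\,\E_\ba N .
\end{equation}
Write $\osc(\ba)=\max_ra_r-\min_ra_r$.

\begin{lemma}\label{lem:N}
There is a constant $C_1$, and for each $\delta>0$ a constant $C_\delta$, such that for all $\ba$ and $\rho$,
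\[
\E_\ba N\le C_1\big(\osc(\ba)+\sqrt{\E_\ba T^*}\big),\qquad
\E_\ba\norm{\A(T^*)}\le C_\delta+\delta\,\E_\ba N .
\]
\end{lemma}

\begin{proof}
Let $\sigma=\min(T^*,\tau_1,\dots,\tau_R)$. By Lemma~\ref{lem:descent}, the number of releases up to $\sigma$ and their total cost $Z$ have means at most $C$. All active queues are served in every slot up to $\sigma$, and if $\sigma<T^*$ one of them is empty at time $\sigma$. On that event,
\[
\max_rA_r(\sigma)\le\osc(\ba)+\sum_s|X_s(\sigma)-m\sigma|+Z .
\]
By Wald's identity, the right side has mean at most $\osc(\ba)+R\sqrt{v\,\E T^*}+C$. Since $T^*\ge1$, Lemma~\ref{lem:linear2} and the strong Markov property give $\E(T^*-\sigma)\le C(\osc(\ba)+\sqrt{\E T^*})$. The first bound follows from $\E N\le C+R\,\E(T^*-\sigma)$.

For the second bound, fix two queues $r\ne s$ and a level $K\ge1$. Given that $T^*\ge k$ and given the values $Y_j(k)$, the switch occurs in slot $k$ with probability $\prod_j\psi(Y_j(k))$. Since $a\psi(a)\le K^{1-\beta}$ for $a>K$,
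\[
\E\big[Y_r(T^*);\,Y_r(T^*)>K\big]\le K^{1-\beta}\sum_{k\ge1}\E\big[\psi(Y_s(k));\,T^*\ge k\big]\le K^{1-\beta}\,\E N .
\]
Thus $\E A_r(T^*)\le K+z+K^{1-\beta}\E N$. Sum over $r$ and choose $K$ with $RK^{1-\beta}\le\delta$.
\end{proof}

\begin{proof}[Proof of stability and of the upper bound in Theorem~\ref{thm:main}]
Consider the following functions of the state $\q$:
\[
x=\norm{\q^a},\qquad y=\norm{\q^i},\qquad d=\osc(\q^a),\qquad t=\E_\q T^*\ge1 .
\]
Write $\drift f(\q)=\E_\q f(\Q(1))-f(\q)$. Equation~\eqref{eq:Q} and Wald's identities give
\[
\drift x=y+Rmt-x,\qquad \drift d\le y+R\sqrt{vt}-d .
\]
Equations~\eqref{eq:balance} and~\eqref{eq:JN}, and Lemma~\ref{lem:N} with $\delta=1/(4C_1)$, give
\[
\drift(x+y)\le-R\eps t+(1+z)C_1(d+\sqrt t),\qquad \drift y\le\tfrac14d+C\sqrt t-y .
\]
Hence $\drift(d+2y)\le-y-d/2+C\sqrt t$. With $\lambda=2+2(1+z)C_1$, the function $\Phi=x+y+\lambda(d+2y)$ therefore satisfies $\drift\Phi\le-R\eps t-2y+C\sqrt t$. Since $m\le1/2$ and $\eps\le1$,
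\[
\drift\Big(x+\frac\Phi\eps\Big)\le-x-y-\frac{Rt}2+\frac{C\sqrt t}\eps\le-\norm\q+\frac{C^2}{2R\eps^2}.
\]
By Foster's criterion, $\Q$ is positive recurrent and $\eps^2\,\E_\infty\norm{\Q(0)}$ is bounded.
\end{proof}

\subsubsection{The lower bound}

\begin{lemma}\label{lem:J}
If $\rho\ge1/2$, then $\P_\ba\big(J\ge c\sqrt{1+\norm\ba}\big)\ge c$ for all $\ba$.
\end{lemma}

\begin{proof}
If $\ba=\zero$, then $J\ge1$. Otherwise we may assume that $a_1=\max_ra_r\ge1$. Put $\eta=\eta_1$ and $\Theta=X_1(\eta)-X_2(\eta)$. On $F_1$ we have $T^*\ge\eta$, and so
\[
0\le A_2(\eta)\le a_2+X_2(\eta)-\eta+J .
\]
Since $\eta=a_1+X_1(\eta)$ and $a_1\ge a_2$, this shows that $J\ge\Theta$ on $F_1$.

By Wald's identities, $\E\Theta=0$ and $\E\Theta^2\le4va_1$. By~\eqref{eq:khin} and the triangle inequality, $\E|b-X_2(t)|\ge c\sqrt t$ for every real $b$. Conditioning on $X_1$, which determines $\eta\ge a_1$, we get $\E\Theta^+=\frac12\E|\Theta|\ge c\sqrt{a_1}$. By the Paley--Zygmund inequality, the event $B=\{\Theta\ge\frac12\E\Theta^+\}$ has probability at least $(\E\Theta^+)^2/(4\E\Theta^2)\ge c$. Lemma~\ref{lem:descent} gives $\P(B\cap F_1)\ge c$. This proves the claim, as $1+\norm\ba\le(R+1)a_1$.
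\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\rho\ge1/2$ and work under $\P_\infty$. Put $L=1+\norm{\Q(0)}$, $L'=1+\norm{\Q(2)}$ and $D=R(T_0+T_1)$. Adding~\eqref{eq:balance} over two periods gives
\[
L'=L-\eps D+\bar M+\bar J,
\]
where $\bar M$ and $\bar J$ are the sums of the two values of $M$ and of $J$. By Lemma~\ref{lem:linear2} and~\eqref{eq:Q}, the conditional means of $T_0$, $\norm{\Q^a(1)}$ and $T_1$ given $\Q(0)$ are at most $CL$. Hence
\[
\E(\bar M\mid\Q(0))=0,\qquad \E(\bar M^2+D\mid\Q(0))\le CL .
\]
Since $\norm{\Q^a(1)}\ge\norm{\Q^i(0)}$, one of the two periods, determined by $\Q(0)$, starts with at least $\norm{\Q(0)}/2$ packets in the active group. By Lemma~\ref{lem:J}, there is a constant $c_1>0$ such that the event $B=\{\bar J\ge c_1\sqrt L\}$ satisfies $\P(B\mid\Q(0))\ge c_1$. So Lemma~\ref{lem:sqrt} applies with $G=\bar M+c_1\sqrt L\,\mathrm I_B$ and $c_0=c_1^2$. It gives $1+\E_\infty\norm{\Q(0)}\ge c/\eps^2$, which completes the proof.
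\end{proof}

\section{Broader implications}\label{sec:broader}

The proof shows that quadratic growth rests on little more than a gain of order $\sqrt t$ and a second moment of order $t$ over a period of length $t$. For finite $\beta$, the packets left behind at a switch need not have bounded mean. It is enough that, up to a constant, their mean is a small fraction of the mean number of releases (Lemma~\ref{lem:N}). This is why the heavy tails discussed in \cite[Section~6.2.4]{SBB} for $\beta\le2$ do not change the exponent.

Our arguments use $\sum_a\psi(a)<\infty$ and say nothing about $\beta\le1$. We have also not addressed the convergence of $(1-\rho)^2\E_\infty\norm{\Q(0)}$, asymmetric arrival rates or other interference graphs. Lemma~\ref{lem:sqrt} does not depend on the topology, so it may be useful for lower bounds in those settings.

\end{document}
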